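# Robust portfolios that beat an interior benchmark in expected return under known or symmetric estimation errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cornuéjols, Elçi and Köppe showed that a diagonal estimation-error matrix can make a robust portfolio nearly optimal, but their matrix is built from the unknown expected returns. We ask what can be guaranteed without that knowledge. Fix a benchmark on $n$ assets with positive weights and variance strictly below the risk threshold. A rule *beats* the benchmark if its actual expected return is strictly higher for every nonconstant vector of expected returns. If the estimation error has a known distribution with finite mean and full support, we prove that some diagonal matrix beats the benchmark. If the distribution is unknown, one second-order cone program calibrates the uncertainty set from any $N\ge2$ observations. It beats the benchmark whenever the deviations of the returns are sign-symmetric with full support, without independence or moment assumptions. For independent normal returns, equal benchmark weights, no risk constraint and $N\ge5n$, its worst-case loss is $O(\sqrt{\log n/N})$ in units of volatility. This order cannot be improved in general, whereas fixed diagonal matrices with the same guarantee can require order $\sqrt{n/N}$.

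*Key words:* portfolio optimization; robust optimization; estimation error; equal-weight portfolio; finite-sample guarantee

## 1. Introduction

An investor divides a budget among $n\ge2$ assets without short sales. Let $\Delta:=\{x\in\mathbb R^n:\mathbf 1^\top x=1,\ x\ge0\}$. Given expected returns $\mu$, a positive definite covariance matrix $\Sigma$ and a risk threshold $v\in(0,\infty]$, the Markowitz model is

$$\max_{x\in\mathcal X}\ \mu^\top x,\qquad \mathcal X:=\{x\in\Delta: x^\top\Sigma x\le v\}.\tag{1}$$

We write $x^*$ for an optimal solution. The investor has only an estimate $\hat\mu$ of $\mu$. Guarding against an ellipsoid of errors leads to the robust model (Ben-Tal and Nemirovski 1999)

$$\max_{x\in\mathcal X}\ \hat\mu^\top x-\|x\|_\Xi,\qquad \|x\|_\Xi:=\sqrt{x^\top\Xi x}.\tag{2}$$

The size of the ellipsoid is absorbed in the estimation-error matrix $\Xi$. A *rule* is a measurable map from data to a portfolio $\hat x\in\mathcal X$. Following Broadie (1993), we judge it by its *actual expected return* $\mathbb E\,\mu^\top\hat x$. Its *loss* is $\mu^\top(x^*-\hat x)$.

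Cornuéjols, Elçi and Köppe, henceforth CEK, prove that diagonal matrices can make the loss arbitrarily small. Their construction uses $x^*$, and their bilevel program for the best matrix takes $\mu$ as an input. In their simulations, the Markowitz portfolio falls below the equal-weight portfolio in small samples, and a suitable multiple of the identity improves on both. They leave open how to construct good matrices from data and why the identity works.

One natural goal is out of reach. For normal returns, no rule does at least as well as the plug-in Markowitz portfolio for all $\mu$ and better for some (Basu et al. 2021, Theorem 1.1). We therefore study the other comparison. Optimized portfolios often fail to outperform equal weights (DeMiguel et al. 2009). Can a robust model rule out this failure in expected return and still converge to the optimum?

Throughout, the *benchmark* is a portfolio $b\in\Delta$ with $b>0$ and $b^\top\Sigma b<v$. A rule is **safe** if

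$$\mathbb E\,\mu^\top\hat x\ \ge\ \mu^\top b\qquad\text{for every }\mu\in\mathbb R^n.$$

It **beats** $b$ if, in addition, the inequality is strict whenever the entries of $\mu$ are not all equal. When they are all equal, every portfolio has the same expected return. These notions concern expected return under the variance cap. We make no claim about Sharpe ratios.

**Our contribution.** We first show that a robust portfolio with a fixed positive definite matrix is safe exactly when its average response to pure noise is $b$. If the error distribution is known and has finite mean, a diagonal matrix with this property always exists (Theorem 1). For normal returns, the actual expected return then lies above that of $b$ at every sample size, increases with the sample size, and converges to the optimum.

Our main result dispenses with knowledge of the distribution. We couple several copies of (2) by one linear constraint, whose multiplier calibrates the uncertainty set. The resulting portfolio is safe for every $N\ge2$ when the deviations of the returns are sign-symmetric, and it beats $b$ if they also have full support (Theorem 2). Safety persists when $\Sigma$ is suitably estimated from the same sample. We bound the loss once $N$ exceeds an explicit threshold (Theorem 3). A variant has the same guarantee and, for normal returns and nonconstant $\mu$, returns the Markowitz portfolio of nearly the whole sample with probability tending to one (Theorem 4).

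We then determine the price of safety for normal returns, equal weights and $v=\infty$. Over markets of bounded volatility, the best worst-case loss has order $\sqrt{\log n/N}$. With fixed diagonal matrices it has order $\sqrt{n/N}$ (Theorem 5). Finally, multiples of the identity are the only diagonal matrices that are safe against equal weights for all sufficiently small symmetric errors (Theorem 6).

Earlier guarantees are of different kinds. Pflug et al. (2012) obtain equal weights as a limit under high ambiguity, and Tu and Zhou (2011) combine equal weights with estimated portfolios. Gotoh et al. (2021) and Lam and Wang (2026) study large-sample improvements over plug-in solutions. Wang et al. (2023) learn uncertainty sets from data. Thomas et al. (2015) improve on a baseline with high probability, and Even-Dar et al. (2008) obtain constant cumulative regret to a fixed mixture for bounded payoffs.

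Closest to our guarantee are the absolutely expedient learning rules studied by Börgers et al. (2004). They raise the expected payoff at every step, but they work on the simplex and need payoffs in a known bounded range. To our knowledge, no earlier rule is both exactly safe and convergent under a risk constraint for unbounded returns of unknown distribution.

Section 2 characterizes safety, and Section 3 treats diagonal matrices. Section 4 presents the convex program. Section 5 gives the lower bounds, Section 6 treats the identity matrix, and Section 7 concludes. Propositions are proved in the E-Companion.

## 2. The benchmark that a robust portfolio beats

Let $e_1,\dots,e_n$ be the unit vectors, $b_{\min}:=\min_ib_i$, and $\operatorname{osc}(u):=\max_iu_i-\min_iu_i$. Define

$$\sigma:=\max_{i,j}\|e_i-e_j\|_\Sigma,\qquad \tau:=\min\Big\{1,\ \frac{\sqrt v-\|b\|_\Sigma}{\sigma}\Big\}>0 .$$

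Thus $\sigma$ measures volatility and $\tau$ measures the spare risk budget. For $z,z'\in\Delta$ we have $u^\top(z-z')\le\operatorname{osc}(u)$ and $\|z-z'\|_\Sigma\le\sigma$. Hence

$$b+\theta(z-z')\ \text{ satisfies the risk constraint for }0\le\theta\le\tau.\tag{3}$$

By *normal returns* we mean $N$ independent observations from $\mathrm{Normal}(\mu,\Sigma)$, with sample mean $\hat\mu$.

We use the standard monotonicity of maximizers, together with a criterion for strictness.

**Lemma 1.** *Let $\mathcal K\subset\mathbb R^d$ be nonempty and compact, let $\phi$ be continuous on $\mathcal K$, and let $u\in\mathbb R^d$. Suppose that $x$ maximizes $(y+u)^\top x-\phi(x)$ and $x'$ maximizes $y^\top x-\phi(x)$ over $\mathcal K$. Then $u^\top x\ge u^\top x'$. If the function $x\mapsto u^\top x$ is not constant on $\mathcal K$, there is a nonempty open set of $y$ on which the inequality is strict for all choices of maximizers.*

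*Proof.* The function $F(y):=\max_{x\in\mathcal K}\{y^\top x-\phi(x)\}$ is convex and continuous. Evaluating the objective for $y+u/2$ at $x$ and at $x'$ gives

$$F(y+u/2)\ge F(y+u)-\tfrac12u^\top x,\qquad F(y+u/2)\ge F(y)+\tfrac12u^\top x'.$$

Therefore $u^\top(x-x')\ge2D(y)$, where $D(y):=F(y+u)-2F(y+u/2)+F(y)\ge0$.

If $D$ vanishes identically, then $k\mapsto F(ku/2)$ is affine on the integers. But $F(su)/s$ tends to $\max_{\mathcal K}u^\top x$ as $s\to+\infty$ and to $\min_{\mathcal K}u^\top x$ as $s\to-\infty$, so these two numbers must agree. If they differ, $\{D>0\}$ is the required open set. □

Write $\hat\mu=\mu+\varepsilon$, where the distribution of $\varepsilon$ does not depend on $\mu$. For positive definite $\Xi$, problem (2) with input $y$ has a unique solution $x(y;\Xi)$ (CEK, Proposition 1). By compactness and uniqueness, this solution is continuous in $(y,\Xi)$. We call

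$$m(\Xi):=\mathbb E\,x(\varepsilon;\Xi)$$

the *null portfolio* of $\Xi$. It does not depend on $\mu$.

**Proposition 1.** *Let $\Xi$ be positive definite.*

1. *For every $\mu$, we have $\mathbb E\,\mu^\top x(\hat\mu;\Xi)\ge\mu^\top m(\Xi)$. The robust portfolio is safe if and only if $m(\Xi)=b$.*
2. *If $\varepsilon$ has full support and $\mu$ is nonconstant, then $t\mapsto\mathbb E\,\mu^\top x(t\mu+\varepsilon;\Xi)$ is strictly increasing. Hence, under full support, a safe robust portfolio beats $b$.*
3. *For normal returns, every safe rule, robust or not, satisfies $\mathbb E\,\hat x=b$ at $\mu=0$.*

**Example 1.** Take $n=3$, $v=\infty$, equal benchmark weights, and normal returns with $\Sigma=\operatorname{diag}(1,1,s^2)$, where $0<s<1$. At $\mu=0$ the Markowitz portfolio selects the third asset with probability

$$\frac14+\frac1{2\pi}\arcsin\frac{s^2}{1+s^2}<\frac13 .$$

So for every $N$, it earns less than the equal-weight portfolio when $\mu=te_3$ and $t>0$ is small.

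We also record a bound on the loss. Comparing a solution $\hat x$ of (2) with $x^*$ gives

$$\mu^\top(x^*-\hat x)\le\varepsilon^\top(\hat x-x^*)+\|x^*\|_\Xi.\tag{4}$$

## 3. Diagonal matrices that do not depend on the expected returns

Every positive definite diagonal matrix can be written uniquely as

$$\Xi=\kappa^2\operatorname{diag}(1/p_1,\dots,1/p_n),\qquad \kappa>0,\quad p\in\Delta,\quad p>0.\tag{5}$$

In the proof of their Theorem 3, CEK take $\kappa$ large and $p$ close to $x^*$. We instead choose $p$ to solve $m(\Xi)=b$. This is possible for every size $\kappa$.

**Theorem 1.** *Suppose that $w:=\mathbb E\operatorname{osc}(\varepsilon)<\infty$. For every $\kappa>0$ there is a matrix of the form (5), depending only on $\kappa$, $\mathcal X$, $b$ and the distribution of $\varepsilon$, whose robust portfolio is safe. It beats $b$ if $\varepsilon$ has full support. For every $\mu$, its expected loss is at most $w+(\kappa+w/\tau)/b_{\min}$.*

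*Proof.* Write $\|\cdot\|_p$ and $m(p)$ for the norm and the null portfolio of (5). The map $m$ is continuous by bounded convergence. By the Cauchy–Schwarz inequality, $\|x\|_p\ge\kappa=\|p\|_p$ for all $x\in\Delta$. We first show that

$$\|b\|_p\le\|m(p)\|_p\quad\Longrightarrow\quad\|b\|_p\le\kappa+w/\tau.\tag{6}$$

The portfolio $b':=(1-\tau)b+\tau p$ belongs to $\mathcal X$ by (3). Optimality gives $\|x(\varepsilon;\Xi)\|_p\le\|b'\|_p+\operatorname{osc}(\varepsilon)$. By Jensen's inequality,

$$\|m(p)\|_p\le(1-\tau)\|b\|_p+\tau\kappa+w,$$

and (6) follows.

Fix $B>\kappa+w/\tau$ and let $C:=\{p\in\Delta:p>0,\ \|b\|_p\le B\}$. This set is convex because $\sum_ib_i^2/p_i$ is convex in $p$. It is compact because its points satisfy $p_i\ge\kappa^2b_i^2/B^2$. Relative to the hyperplane $\mathbf 1^\top p=1$, it contains $b$ in its interior, and $\|b\|_p=B$ on its boundary.

Let $\rho$ be the continuous retraction of this hyperplane onto $C$ along rays from $b$. Brouwer's theorem gives $p\in C$ with

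$$p=\rho\big(p+b-m(p)\big).$$

Suppose that $p+b-m(p)\notin C$. Then $\|b\|_p=B$ and $b-m(p)=s(p-b)$ for some $s>0$. Thus $b=(m(p)+sp)/(1+s)$, and

$$\|b\|_p\le\frac{\|m(p)\|_p+s\kappa}{1+s}\le\|m(p)\|_p .$$

This contradicts (6). Hence $p+b-m(p)\in C$, and the fixed-point equation gives $m(p)=b$.

Proposition 1 now gives safety and strictness. Since $\Xi$ is diagonal and $0\le x_i^*\le b_i/b_{\min}$, we have $\|x^*\|_p\le\|b\|_p/b_{\min}$. The loss bound follows from (4) and (6). □

**Corollary 1.** *For normal returns there is one diagonal matrix $\Xi_1$, independent of $\mu$ and $N$, such that the robust portfolio with matrix $\Xi_1/N$ beats $b$ for every $N\ge1$. For nonconstant $\mu$, its actual expected return is strictly increasing in $N$. Its expected loss is $O(N^{-1/2})$, uniformly in $\mu$.*

*Proof.* Apply Theorem 1 to $\varepsilon\sim\mathrm{Normal}(0,\Sigma)$ to obtain $\Xi_1$. Rescaling the objective gives

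$$x(\mu+\varepsilon/\sqrt N;\ \Xi_1/N)=x(\sqrt N\mu+\varepsilon;\ \Xi_1).$$

Now use Proposition 1, and apply the loss bound of Theorem 1 to the mean $\sqrt N\mu$. □

In particular, this robust portfolio improves on the Markowitz portfolio in every instance where the latter falls below the benchmark.

## 4. Calibrating the uncertainty set from the data

We now drop the assumption that the error distribution is known. We observe returns $r^t=\mu+d^t$ for $t=1,\dots,N$, with $N\ge2$, and assume only *sign symmetry*:

**(S)** For all signs $s_1,\dots,s_N\in\{-1,1\}$, the array $(s_1d^1,\dots,s_Nd^N)$ has the same distribution as $d=(d^1,\dots,d^N)$.

One sign multiplies the whole vector $d^t$, so the assets may be correlated in any way. Assumption (S) holds for independent symmetric deviations, including heavy-tailed ones whose scales vary over time. It also holds for GARCH models with independent symmetric innovations, started from a fixed state, in which the conditional covariance depends on the past only through the matrices $d^t(d^t)^\top$. If means do not exist, $\mu$ denotes the center of symmetry.

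Except in statements about normal returns, $\Sigma$ serves here only to define $\mathcal X$. It need not be the true covariance matrix.

### 4.1. A convex programming formulation

Choose a power of two $T=2^q$ with $2\le T\le N$. After discarding fewer than $T$ observations, we may assume that $T$ divides $N$. Let $G:=\{0,1\}^q$, with addition $\oplus$ modulo two. Give each period $t$ a label $g(t)\in G$, using each label $N/T$ times. For $k\in G$ define

$$y^k:=\frac1N\sum_{t=1}^N(-1)^{k^\top g(t)}r^t,\qquad \varepsilon^k:=\frac1N\sum_{t=1}^N(-1)^{k^\top g(t)}d^t .$$

For $k\ne0$ the signs sum to zero. Hence

$$y^0=\hat\mu=\mu+\varepsilon^0,\qquad y^k=\varepsilon^k\quad(k\ne0).$$

We thus have the sample mean and $T-1$ *placebo* estimates that contain only noise. Fix any positive semidefinite $\Xi$, possibly zero, and solve

$$\underset{(x^k)_{k\in G}}{\text{maximize}}\quad\sum_{k\in G}\Big((y^k)^\top x^k-\|x^k\|_\Xi\Big)\tag{7a}$$

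$$\text{subject to}\quad\frac1T\sum_{k\in G}x^k=b,\tag{7b}$$

$$x^k\in\mathcal X,\quad k\in G.\tag{7c}$$

The investor holds $\hat x:=x^0$. Ties may be broken in any measurable way.

Like the bilevel model of CEK, program (7) couples $T$ robust problems. However, it is a second-order cone program and does not involve $\mu$. Its output is a robust portfolio in the usual sense.

**Proposition 2.** *There is a vector $a\ge0$, depending on the data, such that in every optimal solution of (7), each $x^k$ maximizes $(y^k-a)^\top x-\|x\|_\Xi$ over $\mathcal X$. Thus $\hat x$ is a robust portfolio for the uncertainty set obtained by adding the box $\prod_i[-a_i,a_i]$ to the ellipsoid of $\Xi$. When $\Xi=0$, it solves (2) with estimation-error matrix $aa^\top$.*

The ingredients have precedents in statistics. Balanced groups of sign changes go back to Hartigan (1969), and Koning and Hemerik (2024) use such subgroups for exact tests. Assigning outputs with a prescribed total to observations resembles the transport-based ranks of Hallin et al. (2021). Here we combine these devices with Lemma 1 to control an expected objective value at every $\mu$.

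### 4.2. Analysis of the actual expected return

We state the result for subsets of the feasible region as well, for use in Section 4.4.

**Theorem 2.** *Assume (S). Let $\mathcal K$ be the feasible region of (7), or a nonempty compact subset of it that is closed under permuting the $T$ portfolios. Let $\hat x$ be the component $x^0$ of a maximizer of (7a) over $\mathcal K$. Then*

$$\mathbb E\,\mu^\top\hat x\ge\mu^\top b\qquad\text{for every }\mu .$$

*If $d$ has full support, the inequality is strict whenever $\mu^\top x^0$ is not constant on $\mathcal K$. In particular, under full support, program (7) beats $b$.*

*Proof.* Write $\hat x(\mu,d)$ for the output when the returns are $\mu+d^t$. For $\ell\in G$, let $d_\ell$ be the array with entries $(-1)^{\ell^\top g(t)}d^t$. Replacing $d$ by $d_\ell$ replaces $(\varepsilon^k)_k$ by $(\varepsilon^{k\oplus\ell})_k$.

Fix $d$, and let $(z^k)_k$ be a maximizer over $\mathcal K$ for the input $(\varepsilon^k)_k$. The set $\mathcal K$ and the total penalty are invariant under permutations. Therefore $(z^{k\oplus\ell})_k$ is a maximizer for the input $(\varepsilon^{k\oplus\ell})_k$, and its component of index $0$ is $z^\ell$.

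Adding $\mu$ to all returns adds $u:=(\mu,0,\dots,0)$ to this input. Lemma 1 gives

$$\mu^\top\hat x(\mu,d_\ell)\ge\mu^\top z^\ell,\qquad\ell\in G.$$

Averaging over $\ell$ and using (7b), we obtain, for every $d$,

$$\frac1T\sum_{\ell\in G}\mu^\top\hat x(\mu,d_\ell)\ \ge\ \mu^\top b.\tag{8}$$

Each term is bounded and, by (S), has expectation $\mathbb E\,\mu^\top\hat x$. This proves safety.

The linear map $d\mapsto(\varepsilon^k)_k$ is onto, because the $T$ sign vectors are orthogonal. So if $d$ has full support, $(\varepsilon^k)_k$ lies in the open set of Lemma 1 with positive probability. There the inequality for $\ell=0$ is strict, and hence so is (8).

Finally, $(b+z,b-z,b,\dots,b)$ is feasible for (7) whenever $z$ is small and $\mathbf 1^\top z=0$. Thus $\mu^\top x^0$ is not constant on the feasible region when $\mu$ is nonconstant. □

The risk model can be estimated from the same observations. Suppose that $N\ge2T$, let $\bar r_g$ be the mean of the returns with label $g$, and set

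$$\hat\Sigma:=\frac1{N-T}\sum_{t=1}^N(r^t-\bar r_{g(t)})(r^t-\bar r_{g(t)})^\top .$$

**Corollary 2.** *Under (S), program (7) remains safe if $\Sigma$, $v$ and $\Xi$ are measurable functions of $\hat\Sigma$, provided that $b$ is always feasible.*

*Proof.* The matrix $\hat\Sigma$ does not change when $\mu$ is added to all returns or when $d$ is replaced by $d_\ell$. All problems compared in the proof of (8) therefore have the same feasible region and penalty. So (8) still holds. □

### 4.3. Analysis of the loss

We return to fixed $\Sigma$, $v$ and $\Xi$. A safe rule is of little use if it always stays near $b$. We show that (7) approaches the optimum once there are enough placebos, namely when

$$T\ge1+2\alpha,\qquad\alpha:=\max\{1/b_{\min},\ 1/\tau\}.\tag{9}$$

Let $R:=\max_{k\in G}\operatorname{osc}(\varepsilon^k)$.

**Theorem 3.** *If (9) holds, then for every $\mu$ and every realization of the data, the output of (7) satisfies*

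$$\mu^\top(x^*-\hat x)\le\frac{11}{\tau}\Big(R+2\max_i\sqrt{\Xi_{ii}}\Big).$$

*For normal returns, $\mathbb E R\le\sigma\sqrt{2\log(n^2T)/N}$. Under (S) alone, the same bound holds with $\sigma$ replaced by*

$$\mathbb E\max_{i,j}\Big(\frac1N\sum_t(d_i^t-d_j^t)^2\Big)^{1/2}.$$

*Proof.* Take $a$ from Proposition 2 and subtract a multiple of $\mathbf 1$ so that $a^\top b=0$. This does not change any maximizer. By the optimality conditions, $x^k$ maximizes $(y^k-\zeta^k-a)^\top x$ over $\mathcal X$ for some subgradient $\zeta^k$ of $\|\cdot\|_\Xi$. Every such subgradient satisfies $|\zeta_i^k|\le\sqrt{\Xi_{ii}}$.

Put $\eta^k:=\varepsilon^k-\zeta^k$ and $Q:=R+2\max_i\sqrt{\Xi_{ii}}$, so that $\operatorname{osc}(\eta^k)\le Q$. Define

$$A:=\max_ia_i\ge0,\qquad B:=\max_{x\in\mathcal X}(-a^\top x)\ge0 .$$

Since $x^0$ maximizes $(\mu+\eta^0-a)^\top x$, we have

$$\mu^\top(x^*-x^0)\le Q+a^\top x^*-a^\top x^0\le Q+A+B.\tag{10}$$

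For $k\ne0$, the portfolio $x^k$ maximizes $(\eta^k-a)^\top x$. Hence $B\le Q-a^\top x^k$. By (7b), $-\sum_{k\ne0}a^\top x^k=a^\top x^0\le A$. Averaging over $k\neq0$ and using (9) gives

$$B\le Q+\frac{A}{T-1}\le Q+\frac{\tau A}{2}.\tag{11}$$

Next choose $i$ with $a_i=A$. Since $Tb_i>1$, some $k\ne0$ has $x_i^k>0$. For small $\theta>0$, the point

$$(1-\theta)x^k+\theta\big(b+\tau(b-e_i)\big)$$

is nonnegative and has coordinate sum one. It satisfies the risk constraint by (3) and convexity. Optimality of $x^k$ therefore gives

$$(\eta^k-a)^\top\big[(b-x^k)+\tau(b-e_i)\big]\le0 .$$

It follows that $\tau A\le(1+\tau)Q-a^\top x^k\le2Q+B$. Together with (11), this yields $A\le6Q/\tau$ and $B\le4Q$. The loss bound now follows from (10).

The variable $R$ is the maximum of at most $n^2T$ differences $\varepsilon_i^k-\varepsilon_j^k$. The expected maximum of $M$ centered sub-Gaussian variables with variance proxy $s^2$ is at most $s\sqrt{2\log M}$. For normal returns we may take $s^2=\sigma^2/N$. Under (S), multiply the $d^t$ by independent random signs, which preserves the distribution, and condition on $d$. Each difference then has variance proxy $N^{-2}\sum_t(d_i^t-d_j^t)^2$. □

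For example, suppose that $N\ge5\alpha$, take $\Xi=0$, and let $T$ be the least power of two satisfying (9). Then $T\le5\alpha$, and at least half of the observations are kept. For normal returns,

$$\sup_\mu\ \mathbb E\,\mu^\top(x^*-\hat x)\le\frac{22\,\sigma}{\tau}\sqrt{\frac{\log(5n^2\alpha)}{N}}.\tag{12}$$

No size parameter has to be tuned to obtain this bound.

### 4.4. A variant that becomes the Markowitz portfolio

Assume (9) and take $\Xi=0$. By (3) and the definition of $\alpha$,

$$b-(x-b)/\beta\in\mathcal X\qquad\text{for all }x\in\mathcal X\text{ and }\beta\ge\alpha.\tag{13}$$

Let $\mathcal K'$ consist of the tuples in which one portfolio is some $x\in\mathcal X$ and all the others equal $b-(x-b)/(T-1)$. By (13), these tuples are feasible for (7). If $x$ is in position $k$, the objective is a constant plus $(u^k)^\top(x-b)$, where

$$u^k:=y^k-\frac1{T-1}\sum_{\ell\ne k}y^\ell .$$

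Since $\sum_\ell y^\ell=(T/N)\sum_{g(t)=0}r^t$, the vector $u^0$ is the mean of the observations with nonzero label.

Maximizing over $\mathcal K'$ therefore amounts to solving $T$ Markowitz problems. Select $k$ and $x\in\mathcal X$ that maximize $(u^k)^\top(x-b)$. If $k=0$, hold $x$. Otherwise hold $b-(x-b)/(T-1)$.

**Theorem 4.** *Assume (S) and (9). This rule is safe, and it beats $b$ if $d$ has full support. Its loss is always at most $10R$. Let $\omega:=\mu^\top(x^*-b)$. If $\omega>8R$, the rule holds a Markowitz portfolio for $u^0$. For normal returns, this happens with probability at least*

$$1-n^2T\exp\Big(-\frac{N\omega^2}{128\,\sigma^2}\Big).$$

*Proof.* The first statement is Theorem 2, since $x^0$ ranges over all of $\mathcal X$ on $\mathcal K'$.

Let $h(u):=\max_{x\in\mathcal X}u^\top(x-b)$. By (13), $h(-\mu)\le\alpha h(\mu)=\alpha\omega$. We have $u^0=\mu+\eta^0$ and $u^k=-\mu/(T-1)+\eta^k$ for $k\ne0$, with $\operatorname{osc}(\eta^k)\le2R$ for all $k$.

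If $k=0$ is selected, the loss is at most $\operatorname{osc}(\eta^0)\le2R$. If some $k\ne0$ is selected, then

$$\omega-2R\le h(u^0)\le h(u^k)\le\frac{\alpha\omega}{T-1}+2R\le\frac\omega2+2R,$$

so $\omega\le8R$. Since $T-1\ge4$, the loss is then at most $\omega+\omega/(T-1)\le10R$. The probability estimate follows from the normal tail bound and a union bound on the event $R\ge\omega/8$. □

For large $N$, we may take $T$ between $\sqrt N$ and $2\sqrt N$. Then $u^0$ omits only $O(\sqrt N)$ observations. For every nonconstant $\mu$, the probability in Theorem 4 tends to one exponentially fast.

## 5. The price of safety

CEK ask whether anything is lost by restricting attention to diagonal matrices. Theorem 1 shows that safety remains attainable. The worst-case loss, however, can be much larger. Let $\Phi$ be the standard normal distribution function. Let $\sigma_0^2:=\max_i1/(\Sigma^{-1})_{ii}$ be the largest variance of an asset conditional on the other assets.

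**Theorem 5.** *Let $v=\infty$ and $b=\mathbf 1/n$, and let the returns be normal with known $\Sigma$. For a rule, write $L:=\sup_\mu\mathbb E\,\mu^\top(x^*-\hat x)$.*

1. *Every safe rule has $L\ge\sigma_0\,\Phi^{-1}(1-1/n)/(2\sqrt N)$.*
2. *Some fixed matrix of rank at most one gives a safe robust portfolio with $L\le2\sigma\sqrt{2\log n/N}$.*
3. *Some fixed positive definite diagonal matrix gives a safe robust portfolio with $L\le5\sigma\sqrt{n/N}$.*
4. *There is an absolute constant $c>0$ such that, for all large $n$, some $\Sigma$ with $\sigma=\sqrt2$ and $\sigma_0=1$ has the following property. Every safe robust portfolio with a fixed positive definite diagonal matrix has $L\ge c\sqrt{n/N}$.*

*Proof.* **Part 1.** Let $i$ attain $\sigma_0$, and put $z:=\Phi^{-1}(1-1/n)$. By Proposition 1, $\hat x_i\in[0,1]$ has mean $1/n$ at $\mu=0$. At $\mu=te_i$ with $t\geq0$, the Neyman–Pearson lemma gives $\mathbb E\,\hat x_i\le\Phi(t\sqrt N/\sigma_0-z)$. The expected loss is $t(1-\mathbb E\,\hat x_i)$. Take $t=\sigma_0z/\sqrt N$.

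**Part 2.** We use the inversion of choice probabilities familiar from discrete choice (Berry 1994). The convex function

$$\psi(a):=\mathbb E\max_i(\varepsilon_i-a_i)+a^\top b$$

is unchanged by adding constants to $a$, and $\psi(a)\ge\operatorname{osc}(a)/n$. So it has a minimizer with $\min_ia_i=0$. Its gradient vanishes there, which means that each $i$ maximizes $\varepsilon_i-a_i$ with probability $1/n$.

For $\Xi=aa^\top$ we have $\|x\|_\Xi=a^\top x$ on $\Delta$. The mean robust portfolio at $\mu=0$ is therefore $b$, and Lemma 1 gives safety. Since $\mathbb P(\varepsilon_i-\varepsilon_j\ge a_i-a_j)\ge1/n$ for all $i,j$, we have $\max_ia_i\le\sigma\sqrt{2\log n/N}$. The claim follows from (4) and

$$\mathbb E\,\varepsilon^\top(\hat x-x^*)\le\mathbb E\max_i\varepsilon^\top(e_i-x^*)\le\sigma\sqrt{2\log n/N}.\tag{14}$$

**Part 3.** Let $\Xi=\operatorname{diag}(\xi)$, let $x=x(y;\Xi)$, and let $\lambda$ be the optimal value of (2) for the input $y$. As in CEK, put $z_i:=\xi_ix_i/\|x\|_\Xi$. The optimality conditions give

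$$z_i=(y_i-\lambda)_+,\qquad\sum_i\frac{z_i^2}{\xi_i}=1,\qquad x_i=\frac{z_i/\xi_i}{\sum_jz_j/\xi_j}.\tag{15}$$

Take the matrix (5) supplied by Theorem 1 with $\kappa=\sigma/\sqrt N$, and let $y=\varepsilon$. By (15) and the Cauchy–Schwarz inequality,

$$\kappa^4=\Big(\sum_jp_jz_j^2\Big)^2\le\Big(\sum_jp_jz_j\Big)\Big(\sum_jp_jz_j^3\Big).$$

Hence $x_i\le\kappa^{-4}p_iz_i\sum_jp_jz_j^3$.

Since $\lambda\ge\varepsilon^\top p-\kappa$, we have $z_j\le\kappa+(\varepsilon_j-\varepsilon^\top p)_+$. The variable $\varepsilon_j-\varepsilon^\top p$ is centered normal with variance at most $\kappa^2$. For a standard normal $Z$, it follows that $\mathbb E z_j^4\le\kappa^4\,\mathbb E(1+Z_+)^4<11\kappa^4$.

Hölder's inequality now gives $1/n=\mathbb E x_i\le11p_i$. Thus $\xi_i\le11n\kappa^2$ for all $i$. By (4) and (14),

$$L\le\kappa\big(\sqrt{2\log n}+\sqrt{11n}\big)\le5\kappa\sqrt n .$$

**Part 4.** By rescaling we may take $N=1$. Let $\Sigma$ be diagonal, with variance $1$ on a set $H$ of $\lfloor n/2\rfloor$ assets and variance $n^{-2}$ elsewhere. Let $\xi_j$ be the largest entry of a safe diagonal matrix.

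At $\mu=0$, the assets outside $H$ have expected total weight at least $1/2$. So with probability at least $1/2$ one of them is held, and then $\lambda<\max_{i\notin H}\varepsilon_i$ by (15). By Chebyshev's inequality, this maximum exceeds $1$ with probability at most $1/n$. Hence, with probability at least $1/2-1/n$,

$$\sum_{i\in H}(\varepsilon_i-1)_+^2\le\sum_iz_i^2\le\xi_j .$$

The law of large numbers gives $\xi_j\ge c_1n$ for an absolute constant $c_1>0$ and all large $n$.

Now let $\mu=\frac14\sqrt{\xi_j}\,e_j$ and $y=\mu+\varepsilon$. Suppose that $x_j>1/2$. Since $\|x\|_\Xi\le\sqrt{\xi_j}$, we have $z_j>\frac12\sqrt{\xi_j}$. On the other hand, $\lambda\ge y^\top b-\|b\|_\Xi$, so

$$z_j=y_j-\lambda\le\tfrac14\sqrt{\xi_j}+(\varepsilon_j-\varepsilon^\top b)+\sqrt{\xi_j/n}.$$

For $n\ge16$ this forces $\varepsilon_j>\varepsilon^\top b$, an event of probability $1/2$. Therefore $\mathbb E(1-x_j)\ge1/4$, and $L\ge\sqrt{\xi_j}/16$. □

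In this setting $\tau=1$ and $\alpha=n$. For $n\ge3$ and $N\ge5n$, the bound (12) matches Part 1 up to a constant multiple of $\sigma/\sigma_0$. Program (7) achieves this without using the covariance matrix.

We next show that our main assumptions cannot simply be dropped.

**Proposition 3.**

1. *Suppose that $b^\top\Sigma b=v$, contrary to our standing assumption. For normal returns, every safe rule equals $b$ almost surely.*
2. *A rule that is safe for all independent, identically distributed returns with finite mean has $\mathbb E\,\mu^\top\hat x=\mu^\top b$ for all of them.*
3. *Suppose that a rule depends only on $\hat\mu$ and is safe for normal returns with every covariance matrix in some nonempty open set. Then $\hat x\le2b$ almost surely.*

Thus spare risk budget is necessary, and so is some restriction on the distribution. Moreover, when the covariance is unknown, a safe rule that can more than double a benchmark weight must use more of the data than the sample mean. The placebos in (7) supply this information.

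## 6. The role of the identity matrix

The matrix $\kappa^2\operatorname{diag}(1/b_i)$ requires no knowledge of the error distribution. For equal weights it is a multiple of the identity. It is safe up to the probability of a large error.

**Theorem 6.** *Suppose that $\varepsilon$ and $-\varepsilon$ have the same distribution. Let $\Xi=\kappa^2\operatorname{diag}(1/b_i)$ and $\delta:=\mathbb P(\operatorname{osc}(\varepsilon)>\tau\kappa/2)$. Then, for every $\mu$,*

$$\mathbb E\,\mu^\top x(\hat\mu;\Xi)\ge\mu^\top b-\delta\operatorname{osc}(\mu).$$

*In particular, this matrix is safe for every symmetric error with $\operatorname{osc}(\varepsilon)\le\tau\kappa/2$. Conversely, every positive definite diagonal matrix that is safe for $\varepsilon=0$ has this form.*

*Proof.* Suppose that $\operatorname{osc}(y)\le\tau\kappa/2$. Put $V:=\sum_ib_i(y_i-b^\top y)^2\le\kappa^2/4$ and $c:=\sqrt{\kappa^2-V}>\kappa/2$. Define

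$$x_i:=b_i\Big(1+\frac{y_i-b^\top y}{c}\Big).$$

Then $\mathbf 1^\top x=1$ and $|x_i-b_i|\le\tau b_i$, so $x\in\mathcal X$ by (3). Also $\|x\|_\Xi=\kappa^2/c$, and the gradient of $\|\cdot\|_\Xi$ at $x$ is $y+(c-b^\top y)\mathbf 1$. Hence $x=x(y;\Xi)$.

This formula shows that $x(y;\Xi)-b$ is odd on the symmetric set $\{\operatorname{osc}(y)\le\tau\kappa/2\}$. That set therefore contributes nothing to $m(\Xi)-b$, and $\mu^\top(m(\Xi)-b)\ge-\delta\operatorname{osc}(\mu)$. Proposition 1 gives the inequality.

For the converse, Proposition 1 shows that $b$ minimizes $\|x\|_\Xi$ over $\mathcal X$. Since $b$ is a relative interior point, $\Xi b$ is a multiple of $\mathbf 1$. □

This agrees qualitatively with the simulations of CEK, where the identity outperforms equal weights once the uncertainty set is large enough. The identity needs no information about the assets because its null portfolio is already close to equal weights.

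## 7. Conclusion

A robust portfolio can be calibrated, without knowing the expected returns, so that its actual expected return never falls below that of an interior benchmark. Diagonal matrices suffice when the error distribution is known and has finite mean. Under sign symmetry, one convex program gives the same guarantee from the data alone. In the normal setting of Theorem 5, with $N\ge5n$, its loss has the best possible worst-case order.

Two questions remain. Theorem 1 rests on a fixed-point argument, and we do not have a polynomial-time algorithm for the diagonal matrix. Also, although program (7) is safe for every $N\ge2$, our loss bounds need $N$ to be at least of order $n$. It would be useful to have a scale-free safe rule with comparable loss when there are far fewer observations than assets.

## References

Bahadur RR, Savage LJ (1956) The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics* 27(4):1115–1122.

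Basu A, Nguyen T, Sun A (2021) Admissibility of solution estimators for stochastic optimization. *SIAM Journal on Mathematics of Data Science* 3(1):31–51.

Ben-Tal A, Nemirovski A (1999) Robust solutions of uncertain linear programs. *Operations Research Letters* 25(1):1–13.

Berry ST (1994) Estimating discrete-choice models of product differentiation. *RAND Journal of Economics* 25(2):242–262.

Börgers T, Morales AJ, Sarin R (2004) Expedient and monotone learning rules. *Econometrica* 72(2):383–405.

Broadie M (1993) Computing efficient frontiers using estimated parameters. *Annals of Operations Research* 45(1):21–58.

Cornuéjols G, Elçi Ö, Köppe M. Portfolio optimization in the presence of estimation errors on the expected asset returns. Manuscript.

DeMiguel V, Garlappi L, Uppal R (2009) Optimal versus naive diversification: How inefficient is the 1/N portfolio strategy? *Review of Financial Studies* 22(5):1915–1953.

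Even-Dar E, Kearns M, Mansour Y, Wortman J (2008) Regret to the best vs. regret to the average. *Machine Learning* 72:21–37.

Gotoh J, Kim MJ, Lim AEB (2021) A data-driven approach to beating SAA out-of-sample. arXiv:2105.12342.

Hallin M, del Barrio E, Cuesta-Albertos J, Matrán C (2021) Distribution and quantile functions, ranks and signs in dimension d: A measure transportation approach. *Annals of Statistics* 49(2):1139–1165.

Hartigan JA (1969) Using subsample values as typical values. *Journal of the American Statistical Association* 64:1303–1317.

Koning NW, Hemerik J (2024) More efficient exact group invariance testing: Using a representative subgroup. *Biometrika* 111(2):441–458.

Lam H, Wang T (2026) Achieving first-order statistical improvements in data-driven optimization: From no-free-lunch to amplified decision perturbation. arXiv:2608.04312.

Lehmann EL, Romano JP (2005) *Testing Statistical Hypotheses*, 3rd ed. (Springer).

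Pflug GC, Pichler A, Wozabal D (2012) The 1/N investment strategy is optimal under high model ambiguity. *Journal of Banking & Finance* 36(2):410–417.

Rockafellar RT (1970) *Convex Analysis* (Princeton University Press).

Thomas PS, Theocharous G, Ghavamzadeh M (2015) High confidence policy improvement. *Proceedings of the 32nd International Conference on Machine Learning*.

Tu J, Zhou G (2011) Markowitz meets Talmud: A combination of sophisticated and naive diversification strategies. *Journal of Financial Economics* 99(1):204–215.

Wang I, Van Parys B, Stellato B (2023) Learning decision-focused uncertainty sets in robust optimization. arXiv:2305.19225.

## E-Companion

### EC.1. Proof of Proposition 1

1. Lemma 1 gives $\mu^\top x(\mu+\varepsilon;\Xi)\ge\mu^\top x(\varepsilon;\Xi)$. Taking expectations proves the inequality, and hence safety when $m(\Xi)=b$. Conversely, safety at $t\mu$ with $t>0$ gives $\mu^\top\mathbb E\,x(t\mu+\varepsilon;\Xi)\ge\mu^\top b$. Letting $t\downarrow0$ yields $\mu^\top m(\Xi)\ge\mu^\top b$ for every $\mu$. Thus $m(\Xi)=b$.

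2. For $s<t$, apply Lemma 1 with $y=s\mu+\varepsilon$ and $u=(t-s)\mu$. The function $u^\top x$ is not constant on $\mathcal X$, because $\mathcal X$ contains a neighborhood of $b$ in the hyperplane $\mathbf 1^\top x=1$. By full support, $y$ lies in the open set of the lemma with positive probability.

3. For normal returns, the expectation of a bounded rule is continuous in $\mu$. The limiting argument in Part 1 therefore applies. It is the argument which shows that unbiased tests are similar on the boundary (Lehmann and Romano 2005, Chapter 4). □

### EC.2. Proof of Proposition 2

The objective (7a) is finite and concave. The point $(b,\dots,b)$ lies in the relative interior of $\mathcal X^T$ and satisfies the affine constraint (7b). Hence this constraint has a Lagrange multiplier (Rockafellar 1970, Theorem 28.2). That is, for some $a\in\mathbb R^n$, every optimal solution maximizes

$$\sum_{k\in G}\Big((y^k-a)^\top x^k-\|x^k\|_\Xi\Big)$$

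over $\mathcal X^T$. This problem separates over $k$. Adding a multiple of $\mathbf 1$ to $a$ does not change its maximizers, so we may take $a\ge0$.

For $x\ge0$, the minimum of $u^\top x$ over the box $\prod_i[-a_i,a_i]$ is $-a^\top x$. Also $a^\top x=\sqrt{x^\top aa^\top x}$. These two facts give the remaining statements. □

### EC.3. Proof of Proposition 3

1. The proof of Proposition 1, Part 3, does not use strict feasibility. Hence $\mathbb E\,\hat x=b$ at $\mu=0$. It follows that

$$\mathbb E\,\|\hat x-b\|_\Sigma^2=\mathbb E\,\hat x^\top\Sigma\hat x-v\le0,$$

so $\hat x=b$ almost surely at $\mu=0$. The distributions of the sample for different $\mu$ have the same null sets.

2. We use the contamination argument of Bahadur and Savage (1956). Let $P$ have mean $\mu$. For $0<s<1$, let $P_s$ be the mixture that gives weight $1-s$ to $P$ and weight $s$ to a single point, chosen so that $P_s$ has mean $-\mu$. Safety under $P_s$ gives $\mu^\top\mathbb E_{P_s}\hat x\le\mu^\top b$. The sample distributions under $P_s$ and $P$ differ by at most $Ns$ in total variation, and $\hat x$ is bounded. Letting $s\downarrow0$ gives $\mu^\top\mathbb E_P\hat x\le\mu^\top b$. Safety under $P$ gives the reverse inequality.

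3. By Proposition 1, for each $i$,

$$\int\big(\hat x_i(y)-b_i\big)\exp\big(-\operatorname{tr}(Wyy^\top)\big)\,dy=0$$

for all $W$ in an open set of positive definite matrices. By uniqueness of Laplace transforms, the image of the signed measure $(\hat x_i(y)-b_i)\,dy$ under $y\mapsto yy^\top$ is zero. The matrix $yy^\top$ determines $y$ up to sign. Therefore $\hat x(y)+\hat x(-y)=2b$ almost everywhere. Since $\hat x(-y)\ge0$, we obtain $\hat x(y)\le2b$. □
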